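# Distribution-Free Inference for Fixed-Set Heterogeneity from Exchangeable Placebo Periods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Synthetic-control effects built from a common donor pool have dependent errors, and those errors include counterfactual mismatch. We ask what can be learned about the heterogeneity of the causal effects when the only assumption is that, given the effects, the post-treatment error vector is exchangeable with $n$ placebo error vectors. At confidence level $1-\alpha$, the answer is governed by $q=\lfloor\alpha(n+1)\rfloor$. We construct finite-sample intervals for every polynomial summary of degree at most $q$, with no restriction on dependence across units.

The threshold is sharp. Fix $n$ and let the number $G$ of treated units grow, in a benchmark with i.i.d. errors and effects drawn from a density on a known interval. A valid interval for $G^{-1}\sum_g\phi(\tau_g)$ can shrink if and only if $\phi$ is a polynomial of degree at most $q$. A shrinking 95% interval for the variance of the effects therefore exists exactly when $n\ge39$. For the share of units that benefit, the best limiting length has order $1/(q+1)$.

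For quadratic summaries and $\alpha(n+1)\ge4$, we give an explicit distribution-free interval. Under Gaussian errors that are i.i.d. over time, its length is optimal up to a constant at every effect vector and covariance matrix, even against intervals that know the covariance.

**Key Words:** synthetic control; donor sharing; conformal inference; treatment-effect heterogeneity; moment problem.

## 1. Introduction

A study with many treated units often ends by asking how much the effects differ and how many units gained. Hoshino and Nakakita (2026) show why the first question is delicate for synthetic Difference-in-Differences (SDID): one donor shock enters many estimates and contaminates their dispersion. They map a confidence region for the whole effect vector into the quadratic summaries.

That approach has three limits. Its target is a sampling center, so counterfactual mismatch receives no coverage probability. Its validity is asymptotic and is not claimed uniformly over simplex faces. Finally, the image of a region pays for every dimension. With $G$ independent standard normal errors and effects of variance one, the image set for the variance tends to $[(\sqrt2-1)^2,(\sqrt2+1)^2]$ as $G\to\infty$.

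A calculation with two placebo periods suggests another route. Let $X=\tau+E_0$ be the estimated effect vector, and let $E_1,E_2$ be the same estimator applied to two untreated periods. Write $V(x)=G^{-1}x^\top Mx$, where $M$ is the centering matrix. Then

$$
V(X-E_1)-V(E_2-E_1)-V(\tau)
=\frac2G\tau^\top M(E_0-E_1)+\{V(E_0-E_1)-V(E_2-E_1)\}.
$$

The first term changes sign when periods 0 and 1 are exchanged. The second changes sign when periods 0 and 2 are exchanged. Each can be controlled by ranks, whatever the donors do. A mean needs one such comparison and a variance needs two. We show that degree $k$ needs exactly $k$, and that each comparison costs $1/(n+1)$ in coverage.

### 1.1 Contribution and scope

Theorem 1 gives finite-sample confidence sets for polynomial summaries of the causal effect vector under exchangeability. It needs no covariance estimate, differentiability of the first stage, or limit on the number of treated units.

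Theorem 2 is the main result. In the benchmark, a valid interval can attain the bounds implied by the first $q$ moments of the effect distribution. Any valid interval with a deterministic limit must contain those bounds, contracted toward the truth by a factor that does not depend on $n$, $\alpha$ or the summary. The factor tends to one as the noise scale grows.

Theorem 3 treats total and explained heterogeneity. It shows that the two quadratic scales of Hoshino and Nakakita, evaluated at the full error covariance, determine the shortest attainable length under Gaussian errors.

Throughout, the effects are fixed, adoption is simultaneous, and lower bounds concern procedures based on the first-stage output. Section 3.4 states what survives under independence or mixing over time. The paper contains no simulation or empirical analysis.

### 1.2 Relation to existing work

The closest method is the conformal test of Chernozhukov, Wüthrich and Zhu (2021), which permutes residuals over time under a hypothesized effect path. A hypothesis about heterogeneity leaves almost all of that path unspecified. Cattaneo et al. (2025) give prediction intervals for linear summaries. Liu and Xu (2026) use exchangeability across units for averages and sharp nulls. Spruk (2026) uses a training and validation split for one treated unit. Caughey et al. (2023) bound quantiles of effects under random assignment of units.

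For variance components, Kline, Saggio and Sølvsten (2020) and Kolesár et al. (2026) give asymptotic inference with independent observations or clusters. Moments are known to be easier than distributions in deconvolution with independent observations (Hall and Lahiri, 2008). We know of no earlier result that determines which summaries admit shrinking intervals under exchangeability alone.

Several devices are borrowed. Counting the indices at which a procedure fails follows Barber et al. (2021), and our treatment of mixing adapts Barber and Pananjady (2025). Our estimator is related to iterated bias correction (Hall and Martin, 1988). Lemma 1 parallels the observation of Håstad and Goldmann (1991) that $k+1$ parties, each missing one input, can evaluate a polynomial of degree $k$. The lower bounds use moment matching (Lepski, Nemirovski and Spokoiny, 1999) and random-sign priors (Ingster and Suslina, 2003).

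## 2. Finite-Set Targets and a Placebo Representation

### 2.1 Targets

Let $\tau\in\mathbb R^G$ collect the post-period average effects of the treated units. A target is a function $f(\tau)$. We use two classes:

$$
Q(\tau)=\tau^\top A\tau,\qquad f_\phi(\tau)=G^{-1}\sum_{g=1}^G\phi(\tau_g),
$$

where $A$ is symmetric. Total heterogeneity $V$ has $A=M/G$. Explained heterogeneity has $A=H_Z/G$, where $H_Z$ projects onto the centered moderators. Powers $\phi(t)=t^k$ give the moments, and $\phi(t)=\mathbf 1\{t>0\}$ gives the share of units that benefit.

### 2.2 Joint first-stage representation

**Assumption 1 (Exchangeable placebo errors).** We observe $X=\tau+E_0$ and $E_1,\dots,E_n\in\mathbb R^G$, with $n\ge1$. Given $\tau$, the vectors $E_0,\dots,E_n$ are exchangeable.

The errors may have nonzero means, heavy tails and any dependence across units. They contain both sampling noise and counterfactual mismatch. Conditioning on $\tau$ generally excludes effects that respond to the post-period shock.

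Fix $\alpha\in(0,1/2)$ and put $q=\lfloor\alpha(n+1)\rfloor$. A possibly randomized interval $C$ is **valid** if $P\{f(\tau)\in C\}\ge1-\alpha$ for every admissible $\tau$ and every law satisfying Assumption 1. Its length is $|C|$.

### 2.3 Hard-simplex SDID implementation

Divide the pre-period into a training block and $n$ placebo blocks, each placebo block as long as the post-period. Run unit-level SDID (Arkhangelsky et al., 2021) $n+1$ times. The training block always serves as the pre-period and determines the ridge parameters. Each remaining block serves once as the post-period.

Neither the donor weights nor the time weights use treated outcomes outside the training block. Absent anticipation and spillovers, treatment therefore adds exactly $\tau$ to the final output. Given the training block, every $E_t$ is the same function of one untreated block, and period effects common to all units cancel.

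Hence Assumption 1 holds whenever the untreated blocks, net of period effects, are exchangeable given the training block and $\tau$. The fit may be poor, and the weights may lie on any face of the simplex.

## 3. Placebo Inference for Fixed-Set Heterogeneity

### 3.1 Finite-sample sets for polynomial targets

For an index set $R$, write $E_R=\sum_{r\in R}E_r$. For each $k$-element set $S\subseteq\{1,\dots,n\}$, define

$$
T(S)=\sum_{R\subseteq S}(-1)^{|R|}\frac{k+1}{|R|+1}\,f(X+E_R). \tag{1}
$$

We compare lengths with an oracle that knows the law $P$ of $E_0$. If $P$ has $2k$ moments and $f$ has degree at most $k$, a unique polynomial in $X$ of degree at most $k$ is unbiased for $f(\tau)$ at every $\tau$. Denote its variance by $\sigma_f^2(P)$.

**Theorem 1 (Polynomial targets).** *Suppose Assumption 1 holds and $f$ is a polynomial of degree at most $k$, where $k\ge1$.*

*(i) Let $p$ be an integer with $k\le p\le n$, and put $c=\lceil\binom pk/(k+1)\rceil$. Let $U$ and $L$ be the $c$-th largest and $c$-th smallest of the values $T(S)$. Then*

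$$
P\{f(\tau)>U\}\le\frac p{n+1},\qquad P\{f(\tau)<L\}\le\frac p{n+1}.
$$

*(ii) Allow $f$ to be vector valued, fix a norm, and suppose $n\ge k+1$. Put*

$$
D=\max\{\|f(X+E_R)-f(X+E_{R'})\|:R,R'\subseteq\{1,\dots,n\},\ |R|=|R'|\le k\}.
$$

*With probability at least $1-k/(n+1)$,*

$$
\max_S\|T(S)-f(\tau)\|\le(k+3)2^{k+1}D.
$$

*(iii) In (i), suppose $p=\lfloor\alpha(n+1)/2\rfloor\ge k$, so that $[L,U]$ is valid. If the error vectors are i.i.d. with a law $P$ having $2k$ moments, then*

$$
\mathbb E(U-L)^2\le2(k+1)(4e/\alpha)^k\,\sigma_f^2(P^{*(k+1)}),
$$

*where $*$ denotes convolution. For Gaussian $P$, $\sigma_f^2(P^{*(k+1)})\le(k+1)^k\sigma_f^2(P)$.*

*Proof.* See Appendix A.

No constant depends on $G$ or on the dependence across units. Part (ii) is valid as soon as $k\le q$. Its constant is large, and its role is to attain the exact threshold. Part (i) needs no inflation factor, but its two-sided version requires about twice as many placebo blocks.

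### 3.2 The moment threshold

A valid interval should at least be short when the data are favorable. We therefore evaluate lengths in a benchmark with no shared shocks.

**Definition 1 (Benchmark).** The effects are known to lie in $I=[-1,1]$. They are drawn i.i.d. from a density with $0<\underline\rho\le\rho\le\bar\rho<\infty$ on $I$. Independently, the errors are i.i.d. across units and blocks. Their density $\gamma$ is bounded, symmetric and unimodal, with all moments finite. We fix $n$ and let $G\to\infty$.

Let $\phi$ be a bounded Borel function on $I$, and put $\theta=\int\phi\rho$. Define the moment bounds

$$
\Theta_j=\Big\{\int\phi\,d\nu:\ \nu\text{ is a probability law on }I,\ \int t^l\,d\nu=\int t^l\rho\ \text{ for }l\le j\Big\}.
$$

This is an interval containing $\theta$. Let $W_j$ be its length.

**Theorem 2 (Exchangeable placebos reveal $q$ moments).** *Consider valid intervals for $f_\phi(\tau)$, with limits taken in the benchmark.*

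*(i) There are valid intervals whose endpoints converge in probability to those of $\Theta_q$. If $\phi$ is a polynomial of degree at most $q$, their length is $O_p(G^{-1/2})$.*

*(ii) There is a constant $\lambda\in(0,1]$, depending only on $\gamma$ and $\kappa=\bar\rho/\underline\rho$, with $\lambda\ge1-4\pi e\kappa\gamma(0)$ and the following property. For all valid intervals $C_G$, integers $q<m\le n+1$, points $y\in\Theta_{m-1}$ and $\delta>0$,*

$$
\liminf_GP\big[\operatorname{dist}\{(1-\lambda)\theta+\lambda y,\,C_G\}<\delta\big]\ge1-\frac{\alpha(n+1)}m>0. \tag{2}
$$

*Consequently,*

$$
\liminf_G\mathbb E\min\{|C_G|,\lambda W_{m-1}\}\ge\Big(1-\frac{\alpha(n+1)}m\Big)\lambda W_{m-1}. \tag{3}
$$

*(iii) Valid intervals with $|C_G|\to_p0$ exist if and only if $\phi$ is a polynomial of degree at most $q$ on $I$. For the target $V$, they exist if and only if $q\ge2$.*

*(iv) For $\phi(t)=\mathbf 1\{t>0\}$, the intervals in (i) have limiting length at most $2\pi\bar\rho/(q+1)$. All valid intervals satisfy*

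$$
\liminf_G\mathbb E|C_G|\ge\frac{\lambda\pi\underline\rho}{4(q+2)}.
$$

*Proof.* See Appendix B.

Taking $m=q+1$ in (2) shows that any deterministic limit of valid intervals contains $(1-\lambda)\theta+\lambda\Theta_q$. For $N(0,\sigma^2)$ errors, $\lambda\to1$ as $\sigma\to\infty$, so the moment bounds become exactly sharp.

At the 95% level, the mean requires 19 placebo blocks, the variance 39 and the third moment 59. No finite number gives a shrinking interval for the share that benefits.

With Gaussian errors known to be i.i.d. across units, the whole effect distribution would be identified. The obstacle is hidden dependence. A panel with a different effect distribution can reproduce the benchmark data exactly for $m$ of the $n+1$ possible positions of the treated block. A valid interval cannot ignore that panel once $m/(n+1)>\alpha$.

### 3.3 Quadratic heterogeneity and the donor scales

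For $Q(x)=x^\top Ax$ and distinct placebo indices $r,s$, put

$$
K(r,s)=Q(X-E_r)-Q(E_s-E_r).
$$

Choose integers $u\ge0$ and $v\ge1$ with

$$
u+v+1+\sqrt{2uv}\le\alpha(n+1)/2. \tag{4}
$$

For each $r$, take the $v$-th largest value of $K(r,s)$ over $s\ne r$. Let $U_Q$ be the $(u+1)$-th largest of these $n$ numbers. Define $L_Q$ in the same way with smallest values.

For errors with covariance $\Sigma$, define

$$
\mathfrak a^2=4\tau^\top A\Sigma A\tau,\qquad \mathfrak k^2=2\operatorname{tr}(A\Sigma A\Sigma).
$$

**Theorem 3 (Quadratic targets).** *Let $A$ be any symmetric matrix and let $\tau$ range over $\mathbb R^G$.*

*(i) Under Assumption 1, $[L_Q,U_Q]$ is valid.*

*In the remaining parts, suppose the error vectors are i.i.d. $N(b,\Sigma)$. The constants $C_\alpha,c_\alpha>0$ depend only on $\alpha$.*

*(ii) If $\alpha(n+1)\ge4$, then $v=\max\{1,\lfloor\alpha(n+1)/8\rfloor\}$ and $u=v-1$ satisfy (4), and*

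$$
\mathbb E(U_Q-L_Q)\le C_\alpha(\mathfrak a+\mathfrak k).
$$

*(iii) Let $C$ be any interval that may use $b$ and $\Sigma$ and has coverage at least $1-\alpha$ for all $\tau$ under this one error law. At every $\tau$,*

$$
\mathbb E|C|\ge c_\alpha(\mathfrak a+\mathfrak k).
$$

*(iv) Along any sequence satisfying (4) with $n\to\infty$, $u/n\to\alpha/2$ and $n\mathfrak k^2/(v\mathfrak a^2)\to0$, the endpoints $U_Q,L_Q$ equal*

$$
Q(X-b)-\operatorname{tr}(A\Sigma)\pm z_{1-\alpha/2}\,\mathfrak a+o_p(\mathfrak a).
$$

*Proof.* See Appendix C.

Parts (ii) and (iii) include the homogeneity boundary and every spectrum of $\Sigma$. Part (iv) says that, when the linear term dominates and the ranks are suitably chosen, the interval agrees to first order with the oracle Wald interval.

If own and donor errors are independent, then $\Sigma\succeq\Sigma_D$, the shared-donor covariance. Both $\mathfrak a$ and $\mathfrak k$ increase with $\Sigma$. The donor scales of Hoshino and Nakakita are therefore a floor for every interval based on the first-stage output.

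For the explained share $R^2$, retain each $r\in[0,1]$ for which the interval with $A=(H_Z-rM)/G$ contains zero. By (i), this set has coverage at least $1-\alpha$ whenever $V>0$, however small $V$ is.

### 3.4 Other assumptions on the placebo errors

The alternatives in Theorem 2 are exchangeable but not independent over time, and we do not claim the exact threshold $q$ under independence. The obstruction for nonpolynomial targets does remain in the worst case.

**Proposition 1 (Independent units and periods).** *Let $I,\phi,\rho$ be as in Section 3.2. Require coverage of $f_\phi(\tau)$ only when all errors are independent and each unit's errors share one unit-specific law. Then, in some such model with effects and laws drawn i.i.d. across units,*

$$
\liminf_GP\{|C_G|\ge c_\rho W_n\}\ge1-2\alpha,
$$

*where $c_\rho>0$ depends only on $\bar\rho$.*

For the share that benefits, $W_n$ has order $1/n$. In the other direction, Theorem 1(i) tolerates serial dependence.

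**Proposition 2 (Serial dependence).** *Suppose that, given $\tau$, the vectors $E_1,\dots,E_n,E_0$ are consecutive terms of a stationary sequence with $\beta$-mixing coefficients $\beta(d)$. For every integer $d\ge1$, each error probability in Theorem 1(i) is at most*

$$
\frac{p+2k(d-1)}{n+1}+4\beta(d).
$$

*Proofs.* See Appendix D.

## 4. Discussion

Under exchangeability, inference on causal heterogeneity needs no model of donor sharing. For quadratic targets and Gaussian errors, this robustness costs at most a constant factor in length.

The binding resource is the number of placebo blocks. More treated units sharpen the first $q$ moments but cannot supply another one. The Medicaid panel of Hoshino and Nakakita has six pre-treatment years, so $q=0$ at the 95% level. Informative conclusions from so short a panel need further assumptions, such as their survey law and mismatch bounds.

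Our intervals are suited to long panels. They do not protect against mismatch that drifts over time, and we have not treated staggered adoption.

## Appendix A. Proof of Theorem 1

For $i\in\{0,\dots,n\}$, let *view $i$* be the data set with treated vector $\tau+E_i$ and placebo vectors $(E_r)_{r\ne i}$. A superscript $i$ marks a statistic computed from that view. Only view 0 is observed.

Suppose an event is symmetric in the placebo vectors and, for every array of errors, occurs in at most $N$ views. By exchangeability, its probability in view 0 is at most $N/(n+1)$. It therefore suffices to count failing views.

Put $F(R)=f(\tau+E_R)$.

**Lemma 1 (Balance identity).** *For every index set $J$ of size $k+1$,*

$$
\sum_{R\subseteq J}(-1)^{|R|}F(R)=0,\qquad \frac1{k+1}\sum_{i\in J}T^i(J\setminus i)=f(\tau). \tag{5}
$$

*Proof.* The first sum is, up to sign, a mixed difference of order $k+1$ of a polynomial of degree at most $k$. In the second sum, a nonempty $R\subseteq J$ appears once for each $i\in R$, with coefficient $(-1)^{|R|-1}(k+1)/|R|$. The average is therefore $\sum_{R\ne\emptyset}(-1)^{|R|-1}F(R)=F(\emptyset)$. ∎

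### A.1 Part (i)

Suppose $p+1$ views have $U^i<f(\tau)$. Each of them has at most $c-1$ sets $S$ with $T^i(S)\ge f(\tau)$. By (5), each $(k+1)$-subset $J$ of these views contains an $i$ with $T^i(J\setminus i)\ge f(\tau)$. Hence

$$
\binom{p+1}{k+1}\le(p+1)(c-1)<\frac{p+1}{k+1}\binom pk=\binom{p+1}{k+1},
$$

a contradiction. Applying the argument to $-f$ gives the bound for $L$.

### A.2 Part (ii)

Fix $J$ of size $k+1$. Let $j\in J$ maximize $D^j$, and call the maximum $\bar D$. We show that the stated inequality holds in view $j$. It follows that at most $k$ views fail.

Let $R,R'$ have the same size $s\in\{2,\dots,k+1\}$ and both meet $J$. Choose $l\in R\cap J$, $l'\in R'\cap J$ and an $s$-element set $R''$ containing $l$ and $l'$. Compare $R$ with $R''$ in view $l$, and $R''$ with $R'$ in view $l'$. This gives

$$
\|F(R)-F(R')\|\le2\bar D. \tag{6}
$$

For singletons, take $l\in J\setminus j$ and an index $o\notin J$, which exists because $n\ge k+1$. Put $B=(J\setminus\{j,l\})\cup\{o\}$. Subtracting the first identity in (5) for $B\cup l$ from that for $B\cup j$ gives

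$$
\sum_{R\subseteq B}(-1)^{|R|}\{F(R\cup j)-F(R\cup l)\}=0.
$$

By (6), $\|F(\{j\})-F(\{l\})\|\le2(2^k-1)\bar D$.

Both $T^j(S)$ and $f(\tau)$ have the form $\sum_{s=1}^{k+1}(-1)^{s-1}\binom{k+1}s\bar F_s$. For $T^j(S)$, the term $\bar F_s$ averages $F$ over the $s$-element subsets of $S\cup j$ that contain $j$. For $f(\tau)$, by (5), it averages over the $s$-element subsets of $J$. Therefore

$$
\|T^j(S)-f(\tau)\|\le(k+1)2^{k+1}\bar D+2^{k+2}\bar D=(k+3)2^{k+1}D^j.
$$

### A.3 Part (iii)

At least $c$ of the values $T(S)$ are at least $U$, and at least $c$ are at most $L$. Also $L\le U$. Hence

$$
(U-L)^2\le\frac2c\sum_S\{T(S)-f(\tau)\}^2. \tag{7}
$$

Since $p\ge\alpha(n+1)/4$, we have $\binom nk/c\le(k+1)(en/p)^k\le(k+1)(4e/\alpha)^k$. It remains to bound the mean squared error of one $T(S)$.

Let $x_i$ be translation by $E_i$, acting on polynomials of degree at most $k$. These operators commute, and each $x_i-1$ lowers the degree. Formula (1) reads

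$$
T(S)=(k+1)\,x_0\Lambda(1)f(\tau),\qquad\Lambda(z)=\int_0^z\prod_{l\in S}(1-sx_l)\,ds,
$$

where $\Lambda$ is a polynomial in $z$ with operator coefficients. Let $\psi=(\mathbb Ex_0)^{-1}$. Then $\psi-1$ also lowers the degree, and

$$
\Lambda(\psi)-\Lambda(1)=(\psi-1)\int_0^1\prod_{l\in S}\big[1-\{1+s(\psi-1)\}x_l\big]\,ds=0,
$$

because there are $k+1$ degree-lowering factors.

Put $y_i=\psi x_i$. Replace $\Lambda(1)$ by $\Lambda(\psi)$ and expand $1-sy_l=(1-s)-s(y_l-1)$. The beta integral gives

$$
T(S)=y_0\sum_{R\subseteq S}(-1)^{|R|}\binom k{|R|}^{-1}\prod_{l\in R}(y_l-1)\,f(\tau).
$$

The $y_i$ are independent with mean equal to the identity. Thus the variables $Z_R=\prod_{l\in R}(y_l-1)f(\tau)$, for nonempty $R\subseteq S\cup0$, are centered and orthogonal. Writing $y_0=1+(y_0-1)$ shows that $T(S)-f(\tau)$ is a combination of the $Z_R$ with coefficients in $[-1,1]$. Hence

$$
\mathbb E\{T(S)-f(\tau)\}^2\le\sum_R\mathbb EZ_R^2=\operatorname{Var}\Big\{\prod_{l\in S\cup0}y_l\,f(\tau)\Big\}=\sigma_f^2(P^{*(k+1)}).
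$$

For $P=N(b,\Sigma)$, the Gaussian moment generating function gives

$$
\sigma_f^2(P)=\sum_{j=1}^k\frac1{j!}(\nabla_x^\top\Sigma\nabla_y)^jf(x)f(y)\Big|_{x=y=\tau}.
$$

The $j$-th term is nonnegative and homogeneous of degree $j$ in $\Sigma$. This proves the last claim. ∎

## Appendix B. Proof of Theorem 2

### B.1 Primitives of a moment-matching perturbation

We use Selberg's theorem (Montgomery, 1994, Chapter 1). For every closed arc of $\mathbb R/\mathbb Z$ and every integer $d\ge0$, its indicator lies between two trigonometric polynomials of degree at most $d$ whose integrals differ by at most $2/(d+1)$.

Symmetrize these polynomials and substitute $s=\cos2\pi x$. For each $t\in(-1,1)$, we obtain algebraic polynomials of degree at most $d$ with

$$
p^-\le\mathbf 1_{[-1,t]}\le p^+\ \text{ on }I,\qquad\int_I(p^+-p^-)\le\frac{2\pi}{d+1}. \tag{8}
$$

**Lemma 2.** *Let the probability law $\nu$ on $I$ share the moments of $\rho$ through order $m-1$. Put $\eta_0=\nu-\rho$, $\eta_1(t)=\eta_0((-\infty,t])$ and $\eta_{j+1}(t)=\int_{-\infty}^t\eta_j$. For $1\le j\le m$, the function $\eta_j$ vanishes outside $I$, and*

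$$
\|\eta_j\|_\infty\le\bar\rho\,(2\pi e/m)^j.
$$

*Proof.* Induction with integration by parts shows that $\eta_j$ vanishes outside $I$ and annihilates polynomials of degree at most $m-1-j$.

Apply (8) with $d=m-1$. Both $\nu([-1,t])$ and $\int_{-1}^t\rho$ lie between $\int p^-\rho$ and $\int p^+\rho$. Thus $|\eta_1(t)|\le2\pi\bar\rho/m$.

For $1\le j<m$, apply (8) with $d=m-1-j$:

$$
|\eta_{j+1}(t)|=\Big|\int_I(\mathbf 1_{[-1,t]}-p^-)\eta_j\Big|\le\frac{2\pi}{m-j}\|\eta_j\|_\infty.
$$

Finally, $m(m-1)\cdots(m-j+1)\ge(m!)^{j/m}\ge(m/e)^j$. ∎

### B.2 A law that reproduces the benchmark in $m$ views

**Lemma 3.** *There is a constant $\lambda$ as in Theorem 2(ii) with the following property. Let $1\le m\le n+1$, let $J=\{0,\dots,m-1\}$, and let $\nu$ be as in Lemma 2. Then some probability law $\Pi$ for $(t,z_0,\dots,z_n)\in I\times\mathbb R^{n+1}$ satisfies:*

*(a) $t$ has law $(1-\lambda)\rho+\lambda\nu$;*

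*(b) for every $i\in J$, the vector $(t+z_i,(z_r)_{r\ne i})$ has the same law under $\Pi$ as under $\Pi_0=\rho\otimes\gamma^{\otimes(n+1)}$.*

*Proof.* Put $\varepsilon=2\pi e\kappa/m$. Lemma 2 gives $|\eta_j|\le\varepsilon^j\rho$ for $1\le j\le m$, and $\eta_0\ge-\rho$ as measures. Define

$$
\chi(z)=\int_0^\infty\gamma(|z|+\varepsilon s)e^{-s}\,ds.
$$

This function is even and absolutely continuous. For almost every $z>0$, it satisfies $\varepsilon\chi'=\chi-\gamma\le0$. Hence

$$
\chi+\varepsilon|\chi'|=\gamma,\qquad\int\chi'=0,\qquad\zeta_m:=\int\chi=1-2\varepsilon\chi(0)>0. \tag{9}
$$

Let $\lambda=\inf_{m\ge1}\zeta_m^m$. Since $\chi(0)\le\gamma(0)$, we have $\zeta_m\ge1-4\pi e\kappa\gamma(0)/m$. Together with $\zeta_m>0$, this shows $\lambda>0$. Bernoulli's inequality gives $\lambda\ge1-4\pi e\kappa\gamma(0)$.

Define a finite signed measure, with derivatives taken in the sense of distributions:

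$$
\begin{aligned}
h&=\prod_{i\in J}(\partial_t-\partial_{z_i})\Big[\eta_m(t)\prod_{i\in J}\chi(z_i)\prod_{i\notin J}\gamma(z_i)\Big]\\
&=\sum_{R\subseteq J}(-1)^{|R|}\eta_{|R|}(t)\prod_{i\in R}\chi'(z_i)\prod_{i\in J\setminus R}\chi(z_i)\prod_{i\notin J}\gamma(z_i).
\end{aligned}
$$

The second expression and (9) give

$$
h\ge-\rho(t)\prod_{i\in J}\{\chi(z_i)+\varepsilon|\chi'(z_i)|\}\prod_{i\notin J}\gamma(z_i)=-\Pi_0.
$$

Only $R=\emptyset$ survives integration over $z$, so the $t$-marginal of $h$ is $\zeta_m^m(\nu-\rho)$. Thus $\Pi=\Pi_0+\lambda\zeta_m^{-m}h$ is a probability law satisfying (a).

For $i\in J$, the first expression shows that $h=(\partial_t-\partial_{z_i})h_i$, where $h_i$ is integrable and supported on $t\in I$. The operator $\partial_t-\partial_{z_i}$ annihilates every smooth test function of $(t+z_i,(z_r)_{r\ne i})$. Hence $h$ integrates all such functions to zero, which proves (b). ∎

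### B.3 Part (i)

If $q=0$, report $[\inf\phi,\sup\phi]$. Otherwise $n\ge2q\ge q+1$. Apply Theorem 1(ii), with $k=q$, to the vector of the first $q$ empirical moments of $\tau$. This gives a confidence ball $\mathcal B$ centered at $T(\{1,\dots,q\})$.

Report the smallest closed interval containing $\int\phi\,d\nu$ for every law $\nu$ on $I$ with moments in $\mathcal B$. If there is no such law, report any point. The empirical law of $\tau$ qualifies whenever $\mathcal B$ covers, so the interval is valid.

In the benchmark, the moment vector of $X+E_R$ is an average of $G$ i.i.d. terms whose mean depends only on $|R|$. Thus $D=O_p(G^{-1/2})$. The center of $\mathcal B$ is also an i.i.d. average. By (5) and exchangeability, its mean is the moment vector of $\rho$. Hence $\mathcal B$ contracts to that vector at rate $G^{-1/2}$.

That vector is interior to the moment space, because every nonzero polynomial that is nonnegative on $I$ has positive $\rho$-integral. The supremum of $\int\phi\,d\nu$ given the moments is a bounded concave function of them, so it is continuous at interior points. The infimum is convex and likewise continuous. The endpoints therefore converge as claimed. For a polynomial $\phi$ of degree at most $q$, the target is affine in the moments, which gives the rate.

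### B.4 Part (ii)

Write $y=\int\phi\,d\nu$ with $\nu$ as in Lemma 2, and put $y_\lambda=(1-\lambda)\theta+\lambda y$. Draw $(\tau_g,Z_{0g},\dots,Z_{ng})$ i.i.d. from $\Pi$. Draw an independent uniform permutation $\varpi$ of $\{0,\dots,n\}$, common to all units, and set $E_i=Z_{\varpi(i)}$.

Given $\tau$, these errors are exchangeable, so $C_G$ must cover with probability at least $1-\alpha$. By Lemma 3(a), $f_\phi(\tau)\to y_\lambda$ in probability. The event $\varpi(0)\in J$ has probability $m/(n+1)$. Conditional on it, Lemma 3(b) shows that the observed data have exactly the benchmark law. Therefore

$$
\alpha\ge\frac m{n+1}P_{\rm benchmark}\{\operatorname{dist}(y_\lambda,C_G)\ge\delta\}-o(1),
$$

which is (2).

The points $y_\lambda$ fill an interval of length $\lambda W_{m-1}$. Those within $\delta$ of $C_G$ have measure at most $\min\{|C_G|+2\delta,\lambda W_{m-1}\}$. Integrate (2) over $y_\lambda$, apply Fatou's lemma and let $\delta\downarrow0$. This gives (3).

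### B.5 Parts (iii) and (iv)

Sufficiency in (iii) follows from (i). Suppose $\phi$ is not a polynomial of degree at most $q$. By linear algebra, some finitely supported signed measure $\eta$ on $I$ annihilates those polynomials and has $\int\phi\,d\eta\ne0$.

The moment vector of $\rho$ is interior. For small $s>0$, it is therefore the moment vector of a probability law $\nu_0\ge s|\eta|$. The laws $\nu_0\pm s\eta$ show that $W_q>0$. Now (3), with $m=q+1$, rules out $|C_G|\to_p0$.

The target $V$ is a continuous function of the first two moments, so $q\ge2$ suffices. If $q\le1$, repeat Section B.4 with $m=2$ and $\phi(t)=t^2$. All the alternatives have the same mean. Their limiting variances therefore fill an interval of length $\lambda W_1>0$, and the same argument applies. This proves (iii).

For the share, (8) gives $W_j\le2\pi\bar\rho/(j+1)$. For a lower bound, let $N$ be the even member of $\{j+2,j+3\}$. Define $\eta(\cos x)=\underline\rho\operatorname{sign}(\sin Nx)$ for $0<x<\pi$.

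The sine series of $\operatorname{sign}(\sin Nx)$ has no frequency below $N$. Hence $\eta$ annihilates polynomials of degree at most $N-2$, and $\rho\pm\eta$ are densities sharing the first $j$ moments of $\rho$. Summing the alternating cosine differences gives

$$
\Big|\int_0^1\eta\Big|=\underline\rho\,\Big|\sum_{r=0}^{N/2-1}(-1)^r\Big\{\cos\frac{r\pi}N-\cos\frac{(r+1)\pi}N\Big\}\Big|=\underline\rho\tan\frac\pi{2N}.
$$

Thus $W_j\ge\pi\underline\rho/(j+3)$. Apply (3) with $m=\min\{2q+2,n+1\}$, for which $\alpha(n+1)/m\le1/2$. This proves (iv). ∎

## Appendix C. Proof of Theorem 3

With $\ell_i=2\tau^\top AE_i$, expansion gives

$$
K^i(r,s)-Q(\tau)=(\ell_i-\ell_r)+\{Q(E_i-E_r)-Q(E_s-E_r)\}. \tag{10}
$$

### C.1 Part (i)

Call $i\ne r$ *low for $r$* if fewer than $v$ indices $s\notin\{i,r\}$ satisfy $Q(E_s-E_r)\le Q(E_i-E_r)$. For each $r$, at most $v$ indices are low.

Suppose $N$ views have $U_Q^i<Q(\tau)$, and order them by increasing $\ell_i$. Consider a pair of these views with $r$ before $i$. By (10), either $i$ is low for $r$, or the $v$-th largest value of $K^i(r,\cdot)$ is at least $Q(\tau)$. For each failing view $i$, the second case occurs for at most $u$ indices $r$.

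If $N>u+v$, counting the pairs gives

$$
\binom N2\le\sum_{j=1}^N\min(j-1,u)+\sum_{j=1}^N\min(N-j,v)=(u+v)N-\binom{u+1}2-\binom{v+1}2.
$$

This rearranges to $\binom{N-u-v}2\le uv$. In all cases, therefore, $N\le u+v+1+\sqrt{2uv}$. By (4), the upper endpoint fails with probability at most $\alpha/2$. Replacing $A$ by $-A$ handles the lower endpoint. Condition (4) also ensures $L_Q\le U_Q$.

### C.2 Parts (ii) and (iv)

The statistic $K$ does not depend on $b$, so take $b=0$. The two terms in (10) are centered and uncorrelated, with variances $2\mathfrak a^2$ and $6\mathfrak k^2$. At least $(u+1)v$ pairs have $K\ge U_Q$, and as many have $K\le L_Q$. As in (7),

$$
\mathbb E(U_Q-L_Q)^2\le\frac{2n(n-1)}{(u+1)v}(2\mathfrak a^2+6\mathfrak k^2).
$$

For the ranks in (ii), the left side of (4) equals 2 when $v=1$ and is at most $4v$ otherwise. Thus (4) holds. Since $u+1=v\ge\alpha(n+1)/16$, part (ii) follows.

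For (iv), write the $v$-th largest value of $K(r,\cdot)$ as $Q(\tau)+\ell_0-\ell_r+\xi_r$. Because $2v\le n$, at least $v$ of the braced terms in (10) have absolute value at least $|\xi_r|$. Hence $\mathbb E\xi_r^2\le6n\mathfrak k^2/v=o(\mathfrak a^2)$.

The variables $\ell_r/\mathfrak a$ are i.i.d. standard normal. The empirical law of $(-\ell_r+\xi_r)/\mathfrak a$ therefore converges in probability to $N(0,1)$, and

$$
U_Q=Q(\tau)+\ell_0+z_{1-\alpha/2}\mathfrak a+o_p(\mathfrak a).
$$

Finally, $Q(X)-\operatorname{tr}(A\Sigma)=Q(\tau)+\ell_0+O_p(\mathfrak k)$ and $\mathfrak k=o(\mathfrak a)$. The lower endpoint is symmetric.

### C.3 Part (iii)

Assume $\mathfrak a+\mathfrak k>0$. Let $\mu_j$ be the eigenvalues of $\Sigma^{1/2}A\Sigma^{1/2}$. In its eigenbasis,

$$
Q(\tau+\Sigma^{1/2}\delta)-Q(\tau)=\sum_j(t_j\delta_j+\mu_j\delta_j^2),\qquad\|t\|=\mathfrak a,\quad2\|\mu\|^2=\mathfrak k^2.
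$$

Put $\epsilon=(1-2\alpha)/4$. The law of the placebo vectors does not depend on $\delta$.

Suppose first that $\mathfrak a\ge\epsilon^{3/2}\mathfrak k/4$. One of the choices $\delta=\pm\epsilon t/\|t\|$ moves the target by at least $\epsilon\mathfrak a$. It moves the data law by at most $\epsilon$ in total variation.

Otherwise, change the sign of $A$ if necessary so that the positive parts satisfy $\|\mu^+\|\ge\mathfrak k/2$. Take $\delta_j=\pm\epsilon(\mu_j^+/\|\mu^+\|)^{1/2}$ with independent fair signs. The mixture has $\chi^2$-divergence at most $\prod_j\cosh(\delta_j^2)-1\le e^{\epsilon^4/2}-1$ from the law at $\tau$. Its total variation distance is thus at most $\epsilon$.

The quadratic part of the change is at least $\epsilon^2\mathfrak k/2$. The linear part has variance at most $\epsilon^2\mathfrak a^2$. By Chebyshev's inequality, the target moves by at least $\epsilon^2\mathfrak k/4$ with probability at least $1-\epsilon$.

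In both cases the displacement is at least $c'_\alpha(\mathfrak a+\mathfrak k)$ for some $c'_\alpha>0$. Under $\tau$, the interval contains both $Q(\tau)$ and a point at least that far away with probability at least $1-2\alpha-2\epsilon>0$. ∎

## Appendix D. Proofs of the Propositions

### D.1 Proposition 1

Assume $W_n>0$ and take $m=n+1$. Choose $\nu$ in Lemma 2 with $|\int\phi\,d\eta_0|\ge W_n/3$.

V. A. Markov's coefficient inequality (Rivlin, 1990) implies the following. If a polynomial of degree at most $m$ is bounded by one on $[-1,1]$, its coefficient of $s^j$ is at most $m^j/j!$ in absolute value. By the Hahn–Banach theorem, there are signed measures $\xi_j$ on $[-1,1]$ with $\|\xi_j\|\le m^j/j!$ and $\int s^l\,d\xi_j=\mathbf 1\{l=j\}$ for $l\le m$. Put

$$
\Xi(dt,ds)=\sum_{j=0}^m(-1)^j\eta_j(dt)\,\xi_j(ds).
$$

Its $t$-marginal is $\eta_0$, and Lemma 2 gives $\|\Xi\|\le2+2\bar\rho e^{2\pi e}$.

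Let $\gamma_L$ be the standard Laplace density. A unit of type $(t,s)$ has effect $t$ and i.i.d. errors with density $\gamma_L+s\gamma_L'$. Its observations have density

$$
(\gamma_L+s\gamma_L')(x-t)\prod_{r=1}^n(\gamma_L+s\gamma_L')(z_r).
$$

The product is a polynomial in $s$ of degree at most $n$. The $\Xi$-integral of this density is therefore a combination of the functions $\eta_j*\gamma_L-\eta_{j+1}*\gamma_L'$ with $j\le n$, all of which vanish.

Hence the normalized positive and negative parts of $\Xi$ are two laws of unit types that generate the same data law. Their limiting targets differ by $2|\int\phi\,d\eta_0|/\|\Xi\|$, which is at least a fixed multiple of $W_n$. With probability at least $1-2\alpha-o(1)$, the interval comes within any fixed distance of both limits. ∎

### D.2 Proposition 2

Relabel the errors in time order as $Z_1,\dots,Z_{n+1}$. Here $\beta(d)$ is the total variation distance between the joint law of $(Z_t)_{t\le0}$ and $(Z_t)_{t\ge d}$ and the product of their laws.

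Say that date $i$ *fails on* a set of other dates if fewer than $c$ of its $k$-subsets $S$ have $T^i(S)\ge f(\tau)$. Deleting placebo dates preserves failure.

Fix $i$. If $U<f(\tau)$, then date $n+1$ fails on $[1,i-d]\cup[i,n+1-d]$. Compare this with the event $B_i$ that date $i$ fails on $[1,i-d]\cup[i+d,n+1]$. Each event involves a single date and two runs of dates, separated by gaps of at least $d$, and the corresponding runs have equal lengths. By stationarity, both joint laws are within $2\beta(d)$ of the same product law. Thus

$$
P\{U<f(\tau)\}\le P(B_i)+4\beta(d). \tag{11}
$$

Let $N$ of the events $B_i$ occur, and put $N'=N-k(d-1)$. Suppose $N'>p$. The failing dates contain at least $\binom{N'}{k+1}$ subsets of size $k+1$ with all gaps at least $d$. The count in Section A.1 gives

$$
N'\binom{N'-1}k<N\binom pk.
$$

Since $\binom{N'-1}k/\binom pk\ge(N'-1)/p$, we obtain

$$
N'(N'-1)<\{N'+k(d-1)\}p\le N'\{p+k(d-1)\}.
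$$

Thus $N'\le p+k(d-1)$, which also holds if $N'\le p$. Hence $N\le p+2k(d-1)$. Averaging (11) over $i$ proves the claim for $U$, and replacing $f$ by $-f$ proves it for $L$. ∎
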